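# Self-Attention Layers Express Exactly the Hypergraph Symmetries

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the finite group actions whose equivariant linear layers can be expressed by a standard self-attention layer. Kim et al. (2022) showed that node identifiers suffice when the symmetric group acts on hyperedges, and proposed extending this to general discrete groups. We prove that their mechanism is essentially the only one. An attention layer of fixed size, with arbitrary weights and token embeddings, approximates all equivariant layers of a family of actions if and only if these are restrictions of hypergraph layers of bounded order. For a fixed number of basis elements we also give a quantitative form: the head dimension, the logit scale and the number of node identifiers per token are all polynomially equivalent to a normalized trace norm, up to a polylogarithmic factor for the dimension. The proof recovers the nodes from the group through a regularity lemma for permutation groups, which covers sparse relations and has polynomial bounds.

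## 1 Introduction

An equivariant network is usually designed for one symmetry. Its linear layers are combinations of a fixed *equivariant basis*, with one basis matrix for each orbit of the group on pairs of tokens [2, 3]. A Transformer has no such structure built in, but it can sometimes reproduce the basis from its token embeddings.

The Tokenized Graph Transformer (TokenGT) of Kim et al. [1] does this for graphs and hypergraphs. Each token carries the identifiers of its nodes, and each attention head compares identifiers to reproduce one basis matrix. The number of heads does not depend on the size of the graph. Kim et al. end by proposing an extension to general discrete group actions, as a route to learning equivariance from data.

Any matrix on $N$ tokens can be stored in embeddings of dimension $N$, so the question is which symmetries admit a *small* attention layer. A general action comes with no nodes, and a learned embedding could use any geometry. One might therefore expect many constructions unrelated to node identifiers.

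We show that none of them reaches further. **Whenever a small attention layer expresses the equivariant basis, the tokens are the hyperedges of a hidden hypergraph on which the group acts.** Every equivariant layer then consists of pooling to the nodes and broadcasting back.

We prove this in two forms. Theorem 1 uses one head per basis matrix, as in [1]. For a fixed number of heads, it turns heads of dimension $d$ into a hypergraph with $d^{O(1)}$ nodes per token, independently of $N$. It also estimates the optimal $d$ by a spectral formula. Theorem 2 allows any fixed architecture with one attention layer, including input-dependent attention and nonlinear combinations of heads. It characterizes the families of actions that such an architecture can handle, with no assumption on the groups.

Both results come from one fact about permutation groups (Lemma 1): every basis matrix is covered by the translates of a single expander, and these translates have small overlap. Its proof does not use the classification of finite simple groups.

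## 2 Node Systems

We first describe how the construction of TokenGT extends to other groups. Section 3 shows that this extension is complete.

Let a finite group $G$ act on a set $\Omega$ of $N\ge2$ tokens. A matrix $W\in\mathbb R^{\Omega\times\Omega}$ is *equivariant* if $W_{gx,gy}=W_{xy}$ for all $g,x,y$. We work with one feature channel, since a layer with several channels is an array of such matrices.

**Nodes and Roles.** A token may be incident to nodes in several roles, as an edge has a head and a tail.

**Definition 1.** A *node system* is a finite $G$-set $V$ together with $G$-invariant matrices $I_1,\dots,I_t\in\{0,1\}^{\Omega\times V}$, such that the products $I_aI_b^\top$ span the equivariant matrices. Its *order* is $\max_x\sum_{a,v}I_a(x,v)$.

The product $I_aI_b^\top$ pools token features to nodes in role $b$ and broadcasts the sums in role $a$.

For example, let $S_n$ act on $[n]^2$. Make the token $(u,v)$ incident to the five tuples $()$, $(u)$, $(v)$, $(u,v)$, $(v,u)$, with separate roles for diagonal and off-diagonal tokens. This system has order five and spans the 15 basis matrices of [2].

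**Node Identifiers.** Give the nodes orthonormal identifiers, the rows of a matrix $\mathbf P$. Give token $x$ the embedding $[(I_1\mathbf P)_x,\dots,(I_t\mathbf P)_x]$. Since
$$(I_a\mathbf P)(I_b\mathbf P)^\top=I_aI_b^\top,$$
linear query and key projections can produce any equivariant matrix as the matrix of logits. If the logits are $\beta B$ for a binary matrix $B$, attention converges to the normalized nonzero rows of $B$ as $\beta\to\infty$. This is the mechanism of [1, Lemma 1].

## 3 Theoretical Analysis

### 3.1 Preliminary: The Equivariant Basis and Its Cost

An *orbital* is an orbit of $G$ on $\Omega\times\Omega$. We identify it with its binary matrix. The orbitals form the equivariant basis, and $r$ denotes their number. For $S_n$ acting on $[n]^k$ we have $r\le\mathrm{bell}(2k)$.

Each orbital $B$ lies in a product $X\times Y$ of two token orbits. All its rows in $X$ have the same sum $\Delta$. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_{\rm tr}$ for the trace norm, and $J$ for an all-ones matrix.

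**Definition 2.** We associate four numbers with the action.

- The *head dimension* $d$ is the least positive integer such that every orbital $B$ has queries and keys $\mathbf q_x,\mathbf k_y\in\mathbb R^d$ whose attention matrix $\alpha_{xy}=\mathrm{softmax}_y\langle\mathbf q_x,\mathbf k_y\rangle$ satisfies
$$|\Delta\alpha_{xy}-B_{xy}|\le 1/3\qquad(x\in X,\ y\in\Omega).$$
- The *logit scale* $\Lambda$ is the infimum of the numbers $\Lambda\ge1$ with the following property. Every orbital $B$ has queries and keys, of any dimension, with $|\mathbf q_x||\mathbf k_y|\le\Lambda$ for all $x,y$, such that in each row $x\in X$ every logit on $B$ exceeds every other logit by at least one.
- The *node order* $k$ is the least order of a node system.
- The *spectral cost* is $\kappa=\max_B\|B\|_{\rm tr}/\sqrt{|X||Y|}$.

The queries and keys are arbitrary and may be chosen separately for every head. Lower bounds on $d$ and $\Lambda$ therefore apply to learned embeddings and to any tokenwise preprocessing.

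### 3.2 When Can Self-Attention Approximate an Orbital?

The obstacle is expansion. Say that $B$ is *$\lambda$-expanding at level $\rho>0$* on a nonempty rectangle $X'\times Y'\subseteq X\times Y$ if
$$\|B[X',Y']-\rho J\|\le\lambda\rho\sqrt{|X'||Y'|}.\tag{1}$$
Test (1) on indicator vectors. On every subrectangle that contains at least a fraction $\delta$ of each side, we get
$$|\text{density of }B-\rho|\le\lambda\rho/\delta.\tag{2}$$

Known sign-rank bounds imply that an expander is expensive for attention unless it is nearly complete. But an orbital need not expand globally, and it may be very sparse.

Consider the relation "share exactly one endpoint" on the edges of a complete graph. It is sparse and has a second eigenvalue about half its degree. On the edges through one vertex, however, it becomes $J-I$, a nearly complete expander. This rectangle is a node of the graph. Its translates are the other nodes, and each token belongs to only two of them.

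We look for such rectangles in general. A rectangle has *overlap at most $t$* if each token lies in the first side of at most $t$ of its distinct translates $gX'\times gY'$, and in the second side of at most $t$.

### 3.3 Self-Attention Layers Express Exactly the Hypergraph Symmetries

Our main lemma says that these rectangles always exist. All proofs are in Appendix A.1.

**Lemma 1.** *For every $r$ there is $C$ with the following property. For every action with at most $r$ orbitals, every orbital $B$ and every $K_0\ge2$, there is a rectangle of overlap at most $K_0^C$ on which $B$ is $(1/K_0)$-expanding.*

The bound is independent of $N$, of $|G|$ and of the density of $B$. If attention can express $B$, then $B$ must fill most of its rectangle. The translates of these rectangles then form a node system.

**Theorem 1.** *For every $r$ there is $C$ such that every action with at most $r$ orbitals satisfies*
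$$k\le(2d)^C,\qquad k\le(2\Lambda)^C,\qquad \Lambda\le\kappa\le r!\,k^r,\qquad d=O(\kappa^2\log^3N).$$

Thus $k$, $\Lambda$ and $\kappa$ are polynomially equivalent, and so is $d$ up to the factor $\log^3N$. Large weights cannot compensate for a small head, and a large head cannot compensate for small weights. The cost of a symmetry can be estimated from the singular values of its basis.

**Corollary 1.** *Fix $r$. If heads of dimension $d$ approximate the equivariant basis, then every equivariant matrix can be applied exactly by pooling and broadcasting, in $N(2d)^{O(1)}$ arithmetic operations.*

We next drop the requirement that each head reproduce one orbital. A *one-attention architecture* consists of a tokenwise MLP, one multihead self-attention layer with a residual connection, and a tokenwise MLP with scalar output. Its dimensions, number of heads and MLP sizes are fixed, and its activation is GELU. Token $x$ receives a feature $f_x$ and an embedding $\mathbf p_x$.

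**Theorem 2.** *For any family of finite group actions, the following are equivalent.*

*(a) There is a single one-attention architecture such that each action has embeddings $\mathbf p$ for which every equivariant map $f\mapsto Wf$ can be approximated to arbitrary precision on $[0,1]^\Omega$ by a choice of weights.*

*(b) The number of orbitals and the node order are bounded over the family.*

*(c) There is $\ell$ such that each token set embeds in some $[n]^\ell$ in such a way that every $G$-equivariant matrix is the restriction of an $S_n$-equivariant matrix on $[n]^\ell$.*

The matrices in (c) are those of the order-$\ell$ layers of Maron et al. [2], which order-$\ell$ TokenGT approximates. The proof that (a) implies (b) also applies with ReLU, gated MLPs and layer normalization.

## 4 Related Work

**Equivariance and Attention.** Cordonnier et al. [4] express convolutions with attention, using one head per filter position. Kim et al. [1] treat hypergraphs, and later work improves the simulation of Weisfeiler–Leman tests [5, 6]. Goel et al. [7] supply a subgroup to a network through edge features. Recent structural results [8, 9] concern groups acting on token features. Pooling and broadcasting formulas are known for particular groups, such as wreath products [10]. To our knowledge, no earlier result derives such formulas from the existence of a small attention layer.

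**Dimension, Margin and Equality.** Our four parameters are relatives of sign-rank, margin complexity, the cost of expressing a matrix by equality tests, and the factorization norm [11, 12]. For general matrices these are far apart. Bounded sign-rank does not bound the margin complexity [13], and bounded margin complexity does not bound the normalized trace norm [12]. Theorem 1 rules out such separations for equivariant bases of bounded size. The passage from expansion to sign-rank is due to Forster et al. [14] and Alon, Moran and Yehudayoff [15]. Our contribution is to find an expander of small overlap inside every orbital.

**Structures with Few Orbits.** Neumaier [16] found clique geometries in strongly regular graphs with bounded least eigenvalue, and Sun and Wilmes [17] found them in primitive coherent configurations. Our clique argument follows this tradition. Cherlin and Hrushovski [18] describe structures with few orbits on 4-tuples using the classification of finite simple groups. Chevalier and Hrushovski [19] prove a related qualitative decomposition for invariant Hilbert spaces. Tao's algebraic regularity lemma [20] is an analogue of Lemma 1 for dense definable graphs over finite fields. We also use the eigenvalue multiplicity argument for quasirandom groups [21] and the polynomial bound for sets with few distances [22].

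## 5 Examples

### 5.1 Actions with Three Orbitals

**Lines in a Projective Space.** Let $\mathrm{GL}_n(q)$, with $n\ge4$, act on the two-dimensional subspaces of $\mathbb F_q^n$. Make each line incident to itself, to its $q+1$ points and to one global node. This gives $k\le q+3$.

The intersection graph is a Grassmann graph. It has density at most $3/5$, and its nontrivial eigenvalues are at most $1/(q+1)$ times its degree in absolute value. Lemma 2 in the appendix gives $d\ge(q-1)/2$. A fixed architecture therefore handles all $n$ for fixed $q$, while the cost grows polynomially with $q$.

**The Paley Action.** Let $N\equiv1\pmod 4$ be prime, and let the maps $x\mapsto a^2x+b$, $a\ne0$, act on $\mathbb F_N$. Each off-diagonal orbital has degree $(N-1)/2$ and other eigenvalues $(-1\pm\sqrt N)/2$. Hence $d,\Lambda,\kappa=\Omega(\sqrt N)$. An equivariant layer has only three parameters, yet no one-attention architecture handles this family.

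### 5.2 The Hypotheses Are Needed

**Number of Orbitals.** The isometries of $\{0,1\}^n$ have $n+1$ orbitals. The logits $-\beta(\mathrm{dist}(x,y)-j)^2$ give $d=O(n^2)$. For even $n$, Krawtchouk reciprocity shows that the orbital at distance $n/2$ has trace norm $\binom n{n/2}2^{n/2}$. So $\kappa$ is exponential in $n$, and the exponent relating $\kappa$ to $d$ must depend on $r$.

**Number of Attention Layers.** Theorem 2 fails for two attention layers. Write a circulant matrix as $W_{xy}=h(y-x)$ for $0\le x,y<N$. Assign two real numbers $t_{z1},t_{z2}$ to each token $z$, all distinct. Vandermonde interpolation gives coefficients with $h(j)=\sum_{z,i}c_{zi}e^{t_{zi}j}$ for $|j|<N$. Then
$$(Wf)_x=\sum_{z,i}e^{-t_{zi}x}\,c_{zi}\sum_ye^{t_{zi}y}f_y.$$
Each of the two sums takes two heads of dimension one, followed by multiplication by numbers stored in the embeddings. Storing the coefficients for all three Paley orbitals handles that family at constant size. The stored numbers can be very large.

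## 6 Conclusion

We characterized the finite symmetries that one attention layer of fixed size can express. They are the actions with a bounded node system, and the mechanism of TokenGT covers all of them. For a fixed number of orbitals, a trace norm determines the cost of the basis up to polynomial and polylogarithmic factors.

The results concern representation and do not show that training finds the nodes. The exponent in Theorem 1 grows quickly with $r$, and we have not optimized it. The lower bounds concern one attention layer per equivariant layer, as in [1]. Which actions can be handled by several layers with moderate weights remains open.

## A Appendix

### A.1 Proofs

#### A.1.1 Extended Preliminary

We use the following published results.

**(F1) Sign-rank [14].** Let $A$ be a real $a\times b$ matrix with no zero entry. Every matrix with the same signs has rank at least $\sqrt{ab}\,\min|A_{xy}|/\|A\|$.

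**(F2) Dimension reduction [23].** For $0<\xi<1$, any $2N$ vectors of norm at most one can be mapped to dimension $O(\xi^{-2}\log N)$ so that all inner products change by at most $\xi$.

**(F3) O-minimality [24, 25].** The real field with the exponential and the Gaussian distribution function is o-minimal. We call its definable sets and maps *definable*. The closure of the image of a definable map on $\mathbb R^P$ has dimension at most $P$.

**(F4) Homogeneous rectangles [26].** For every definable $\Psi\subseteq\mathbb R^a\times\mathbb R^b$ there is $\delta\in(0,1]$ with the following property. Any finite sets $A\subseteq\mathbb R^a$ and $A'\subseteq\mathbb R^b$ have subsets of relative size at least $\delta$ whose product is contained in $\Psi$ or disjoint from it.

#### A.1.2 Proof of Lemma 1 (Section 3.3)

The proof first finds the scale at which the large singular values of $B$ live. It then builds cliques at that scale, and finally divides one clique into cells on which $B$ expands.

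Let $B\subseteq X\times Y$. Give $X\cup Y$ the measure $\mu$ that is uniform of total mass one on each of the two orbits, which may coincide. Within this proof, matrices are kernels of operators between $L^2(\mu)$ spaces, and their norms are taken in that sense.

For a relation $Q$, write $Q(z)=\{z':(z,z')\in Q\}$. For an orbital $Q$ inside $(X\cup Y)^2$, put $p_Q=(\mu\otimes\mu)(Q)$. Every nonempty row or column of $Q$ has measure $p_Q$.

Set $T=B/p_B$. Its rows and columns integrate to one, so $\|T\|=1$. The powers of $TT^*$ lie in a space of dimension at most $r$, so $TT^*$ has at most $r$ distinct eigenvalues.

**Step 0: Choosing a scale.** Let $E\ge2$ be a large constant depending only on $r$. We impose finitely many lower bounds on it below.

List the eigenvalues of $TT^*$ and the ratios $p_Q/p_{Q'}$. There are at most $r+r^2$ numbers. Hence for some $K=K_0^{E^j}$ with $0\le j\le r+r^2$,
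$$\text{every listed number is at least }1/K\text{ or at most }\varepsilon:=K^{-E}.\tag{3}$$

Write $a\lesssim b$ if $a\le K^cb$ for a constant $c$ that depends on $r$ **and not on $E$**. Write $a\approx b$ if both $a\lesssim b$ and $b\lesssim a$.

We use the following packing bound for large $E$:

> **(P)** If sets of measure $\gtrsim p$ lie in a set of measure $\lesssim p$, and their pairwise intersections have measure $\lesssim\varepsilon p$, then there are $\lesssim1$ of them.

To see this, let $a$ be the lower bound on their measures and $b\ge a$ the upper bound on the containing set. For large $E$ the intersections have measure at most $a^2/(5b)$. Any $\lceil2b/a\rceil\le3b/a$ of the sets would then have a union of measure at least $2b-0.9b>b$.

**Step 1: The large singular values.** Call an eigenvalue of $TT^*$ *large* if it is at least $1/K$, and *small* otherwise. Let $\Pi$ project onto the large eigenspaces, let $M\ge1$ be its rank, and put $S=\Pi T$. The kernel $S$ is $G$-invariant, and
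$$\|T-S\|\le\sqrt\varepsilon,\qquad \iint S^2\ge M/K.\tag{4}$$

Write $S(x,y)=\sum_{i\le M}\sigma_if_i(x)g_i(y)$ by singular value decomposition. The spans of the $f_i$ and of the $g_i$ are $G$-invariant. Transitivity gives $\sum_i f_i(x)^2=\sum_i g_i(y)^2=M$ at every point. Therefore
$$S(x,y)=\langle u_x,v_y\rangle\quad\text{with}\quad|u_x|,|v_y|\le\sqrt M.\tag{5}$$

We also have
$$\iint|S|\lesssim1.\tag{6}$$
Indeed, take products over distinct eigenvalues and define
$$\chi(t)=\prod_{\lambda\text{ small}}(t-\lambda),\qquad \varphi(t)=1-\prod_{\lambda\text{ large}}\Big(1-\frac{\chi(t)}{\chi(\lambda)}\Big).$$
Then $\Pi=\varphi(TT^*)$. By (3), $\chi(\lambda)\ge(2K)^{-r}$ for large $\lambda$, so the absolute values of the coefficients of $\varphi$ sum to $\lesssim1$. Each kernel $(TT^*)^jT$ is nonnegative with integral one. This proves (6).

By (4), there is an orbital $R\subseteq X\times Y$ on which $S$ has a value $s$ with $s^2p\gtrsim M$, where $p=p_R$. By (5) and (6), $|s|\le M$ and $|s|p\lesssim1$. Together these give
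$$|s|\approx M,\qquad p\approx1/M.\tag{7}$$
Hölder's inequality for Schatten norms gives $|s|p=|\langle R,S\rangle|\le\|R\|_4M^{3/4}$. So $R$ has many four-cycles:
$$\int R(x,y)R(x',y)R(x',y')R(x,y')\,d\mu^{\otimes4}=\|R\|_4^4\gtrsim p^3.\tag{8}$$

**Step 2: A large clique.** Let $D$ be the graph on $X\cup Y$ formed by all orbitals $Q$ with $p_Q\le Kp$. It is symmetric and contains $R$. It contains every loop, because $p\ge1/|X|$ and $p\ge1/|Y|$. Each neighborhood has measure at most $rKp$.

Suppose $z,z'$ are nonadjacent, and let $Q$ be their orbital. Then $p_Q\ge p/\varepsilon$ by (3). The function $z''\mapsto\mu(D(z)\cap D(z''))$ is constant on $Q(z)$ and has integral at most $(rKp)^2$. Hence
$$\mu(D(z)\cap D(z'))\lesssim\varepsilon p\qquad\text{for nonadjacent }z,z'.\tag{9}$$

Fix $(x,y)\in R$. Since $G$ is transitive on $R$, (8) gives
$$\int_{R^\top(y)}\mu(R(x')\cap R(x))\,d\mu(x')=\theta p^2\quad\text{with }\theta\gtrsim1.$$
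Let $U\subseteq R^\top(y)$ be the set where the integrand is at least $\theta p/2$. Then $\mu(U)\ge\theta p/2$.

Choose a set $A\subseteq U$ of pairwise nonadjacent vertices of maximum cardinality. Apply (9) and (P) to the sets $R(a)\cap R(x)$ for $a\in A$. This gives $|A|\lesssim1$.

Every vertex of $U$ has a neighbor in $A$. By (9), those with at least two such neighbors have total measure $\lesssim\varepsilon p$. For large $E$ there is thus an $a\in A$ such that the set $U_a$ of vertices of $U$ whose only neighbor in $A$ is $a$ has measure $\gtrsim p$.

The set $U_a$ is a clique, since two nonadjacent members could replace $a$ and enlarge $A$. Extend the clique $U_a\cup\{y\}$ to a maximal clique $e$ of $D$. Then $\mu(e)\approx p$, and $e^2$ meets $R$.

**Step 3: The translates of the clique.** Two distinct translates of $e$ are distinct maximal cliques, so some vertex of one is nonadjacent to some vertex of the other. By (9), they intersect in measure $\lesssim\varepsilon p$. All translates through a vertex $z$ lie in $D(z)$. By (P), there are at most $t\lesssim1$ of them.

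Call a pair of vertices *shared* if it lies in two distinct translates. This property is $G$-invariant. For each $z$, the vertices that form a shared pair with $z$ have measure $\lesssim\varepsilon p$. The rows of $R$ have measure $p$, so for large $E$ no pair of $R$ is shared.

Let $H$ be the setwise stabilizer of $e$. If $g$ maps an unshared pair of $e^2$ into $e^2$, the image lies in both $e$ and $ge$, and so $g\in H$. Consequently,
$$H\text{ has at most }r\text{ orbits on the unshared pairs of }e^2,\tag{10}$$
and $R\cap e^2$ is one of them. Its projections $X_1\subseteq X$ and $Y_1\subseteq Y$ are $H$-orbits.

Every pair of $R$ lies in a translate of $e$. A row $R(x)$ is therefore covered by the at most $t$ translates through $x$, and one of them contains measure at least $p/t$ of it. Translate back to $e$ and use transitivity of $H$. Every row of $R\cap e^2$ in $X_1$ has measure at least $p/t$, and the same holds for columns. Thus
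$$\mu(X_1)\approx\mu(Y_1)\approx p,\qquad(\mu\otimes\mu)(R\cap e^2)\gtrsim p^2.$$

Let $S_1$ be the restriction of $S$ to $X_1\times Y_1$. By (5) and (7),
$$\|S_1\|_{\rm tr}\le M\sqrt{\mu(X_1)\mu(Y_1)}\lesssim1,\qquad \iint S_1^2\gtrsim s^2p^2\gtrsim1.$$
Since $\iint S_1^2\le\|S_1\|\,\|S_1\|_{\rm tr}$, we can fix $c$, depending only on $r$, such that
$$\|S_1\|_{\rm tr}\le K^c,\qquad\|S_1\|\ge2K^{-c},\qquad t\le K^c,\qquad\tau\le K^c\varepsilon.\tag{11}$$
Here $\tau$ is the larger of the fractions of shared pairs in $X_1^2$ and in $Y_1^2$.

**Step 4: A gap among representations.** Fix $c'$, depending only on $r$, such that $2((rm+1)^r+1)^2\le m^{c'}$ for all $m\ge2$. Put
$$F=2c+c'+2,\qquad m_*=K^{F^{2r+1}}.$$
These exponents do not depend on $E$.

Decompose the real space $L^2(X_1)$ orthogonally into irreducible representations of $H$. We claim that at most $r$ summands have dimension at most $m_*$.

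Suppose there are $r+1$. Take their projection kernels $\pi_i$ with respect to the uniform probability measure on $X_1$. They are $H$-invariant and mutually orthogonal, and $\iint\pi_i^2\ge1$. Transitivity gives $|\pi_i|\le m_*$.

Deleting the shared pairs changes each entry of their Gram matrix by at most $\tau m_*^2$. For large $E$ this is less than $1/(r+1)$. The Gram matrix stays strictly diagonally dominant, so the restrictions of the $\pi_i$ to unshared pairs are linearly independent. This contradicts (10) and proves the claim. The same claim holds for $Y_1$.

There are thus at most $2r$ summand dimensions up to $m_*$. For some $m=K^{F^j}$ with $0\le j\le2r$, every irreducible constituent of either space has dimension at most $m$ or greater than $m^F$. Call these constituents *low* and *high*. Each of the two low subspaces has dimension at most $rm$.

The operator $S_1$ commutes with $H$, so it splits as $S_{\rm low}\oplus S_{\rm high}$. If $S_{\rm high}\ne0$, its top singular space is $H$-invariant and has dimension greater than $m^F$. By (11),
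$$\|S_{\rm high}\|\le K^cm^{-F}\le\tfrac12K^{-c-1}m^{-c'},\qquad\|S_{\rm low}\|\ge K^{-c}.\tag{12}$$

**Step 5: Few cells.** Put two points of $X_1$ in the same *cell* if every function in the low subspace takes the same value on both. The group $H$ permutes the cells transitively, so they have equal size. We claim that there are at most $m^{c'}$ cells.

Suppose there are more, and put $b=(rm+1)^r+1$. Draw $\lfloor b\rfloor$ independent uniform points of $X_1$. The probability that two of them lie in the same cell or form a shared pair is at most $b^2(m^{-c'}+\tau)$. This is less than one for large $E$. Fix points for which neither event occurs.

Evaluate an orthonormal basis of the low subspace at these points. We obtain distinct vectors $w_i$ of equal norm in dimension at most $rm$. Their inner products are values of an $H$-invariant kernel. By (10), the inner products of distinct $w_i$ take at most $r$ values, and all of these are smaller than the common squared norm.

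Let $\psi$ be the monic polynomial with exactly those values as simple roots. The matrix $(\psi(\langle w_i,w_j\rangle))_{ij}$ is a nonzero multiple of the identity, so its rank is $\lfloor b\rfloor$. It is also an entrywise product of at most $r$ matrices of rank at most $rm+1$, so its rank is at most $b-1$. This contradiction proves the claim. Define and bound the cells of $Y_1$ in the same way.

**Step 6: The rectangle.** The kernel $S_{\rm low}$ is constant on every product of two cells. Choose such a product $X'\times Y'$ on which its value $\gamma$ is largest in absolute value. Then $\|S_{\rm low}\|\le|\gamma|\sqrt{\mu(X_1)\mu(Y_1)}$. By (12) and Step 5,
$$|\gamma|\sqrt{\mu(X')\mu(Y')}\ge K^{-c}m^{-c'}.$$

On this rectangle, $T-\gamma=(T-S)+S_{\rm high}$. Restriction does not increase operator norms. For large $E$, (4) and (12) give
$$\|T[X',Y']-\gamma J\|\le\sqrt\varepsilon+\tfrac12K^{-c-1}m^{-c'}\le\frac{|\gamma|}K\sqrt{\mu(X')\mu(Y')}.$$
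Since $T\ge0$, testing on constant functions shows that $\gamma>0$. Multiply by $p_B\sqrt{|X||Y|}$ to return to ordinary matrix norms. This is (1), with $\rho=\gamma p_B$ and $\lambda=1/K\le1/K_0$.

Finally, suppose a token lies in a side of $gX'\times gY'$. Then it lies in $ge$, which leaves at most $t$ choices for the coset $gH$. Each coset gives at most $m^{2c'}$ rectangles, because $H$ permutes the cells. The overlap is at most $K^cm^{2c'}$, which is at most $K_0^C$ for a constant $C$ depending only on $r$. ∎

#### A.1.3 Proof of Theorem 1 and Corollary 1 (Section 3.3)

We need two more lemmas. The first applies the standard spectral bounds for sign-rank and margin [11, 14, 15].

**Lemma 2.** *If an orbital is $\lambda$-expanding at a level $\rho\le2/3$ on some rectangle, then $d+1\ge1/(2\lambda)$ and $\Lambda\ge1/(12\lambda)$.*

*Proof.* Let the rectangle have size $a\times b$, and put $A=B[X',Y']/\rho-J$. Its entries are at least $1/2$ on $B$ and equal $-1$ elsewhere. Also $\|A\|\le\lambda\sqrt{ab}$.

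For a head as in the definition of $d$, the weight $\alpha_{xy}$ is above $1/(2\Delta)$ on $B$ and below it elsewhere. So there are thresholds $t_x$ such that $\langle\mathbf q_x,\mathbf k_y\rangle-t_x$ has the signs of $A$. This matrix has rank at most $d+1$, and (F1) gives the first bound.

For a head of scale $\Lambda$, let $t_x$ be the least logit on $B(x)$ minus $1/2$. Then $|t_x|\le2\Lambda$. On the rectangle, the matrix $L_{xy}=\langle\mathbf q_x,\mathbf k_y\rangle-t_x$ has the signs of $A$, entries of absolute value at least $1/2$, and trace norm at most $3\Lambda\sqrt{ab}$. Therefore
$$ab/4\le\langle A,L\rangle\le\|A\|\,\|L\|_{\rm tr}\le3\lambda\Lambda ab.\qquad∎$$

**Lemma 3.** *Suppose every orbital $B$ has density greater than $1/2$ on some rectangle $X_B\times Y_B$ of overlap at most $t$. Then $k\le2rt$.*

*Proof.* Let $V_B$ be the set of translates of $X_B\times Y_B$, and let $V$ be the disjoint union of the $V_B$. For each $B$, define two roles $I_B$ and $I'_B$. They record membership in the first and second sides of the rectangles in $V_B$. These matrices are $G$-invariant, and each token has at most $2rt$ incidences.

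Put $Z_B=I_B(I'_B)^\top$. For every orbital $B'$,
$$\langle Z_B,B'\rangle=|V_B|\cdot|B'\cap(X_B\times Y_B)|.$$
The orbitals partition each rectangle, so the matrix of these inner products is strictly diagonally dominant by rows. Hence the $Z_B$ are linearly independent and form a basis of the equivariant matrices. ∎

*Proof of Theorem 1.* We prove the inequalities in turn.

**From attention to nodes.** Apply Lemma 1 to each orbital with $K_0=4(d+1)$, or with $K_0=13\Lambda$. In either case Lemma 2 forces $\rho>2/3$. By (2), the orbital has density greater than $\frac78\cdot\frac23>\frac12$ on its rectangle. Lemma 3 gives $k\le2rK_0^C$. Enlarging $C$ proves the first two inequalities.

**From nodes to the spectrum.** Take a node system of order $k$, and choose a basis $Z_1,Z_2,\dots$ of the equivariant matrices among its products $I_aI_b^\top$. Their coefficients in the orbital basis form an invertible integer matrix of size at most $r$, with entries in $[0,k]$. By Cramer's rule, each orbital is $B=\sum_jc_jZ_j$ with $\sum_j|c_j|\le r!\,k^{r-1}$.

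The rows of each $I_a$ have norm at most $\sqrt k$. Thus $\|Z_j[X,Y]\|_{\rm tr}\le k\sqrt{|X||Y|}$, and $\kappa\le r!\,k^r$.

**From the spectrum to attention.** Write $B=U_1\Sigma U_2^\top$ by singular value decomposition. Use the rows of $U_1\Sigma^{1/2}$ as queries and the rows of $U_2\Sigma^{1/2}$ as keys. Their squared norms are the diagonal entries of the equivariant matrices $(BB^\top)^{1/2}$ and $(B^\top B)^{1/2}$. These equal $\|B\|_{\rm tr}/|X|$ on $X$ and $\|B\|_{\rm tr}/|Y|$ on $Y$, respectively, and vanish elsewhere. The logits are exactly $B$. It follows that $\kappa\ge1$ and $\Lambda\le\kappa$.

Put $\beta=\log(10N)$. By (F2), after rescaling, dimension $O(\kappa^2\beta^2\log N)$ suffices for logits within $0.1$ of $\beta B$. On $B$ we then have
$$e^{-0.2}/1.1\le\Delta\alpha_{xy}\le e^{0.2}.$$
On the other entries of the rows in $X$, we have $\Delta\alpha_{xy}\le e^{0.2}/(10N)$. All errors are below $1/3$. ∎

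*Proof of Corollary 1.* Every equivariant matrix is a combination of at most $r$ products $I_aI_b^\top$. Each factor has at most $kN\le(2d)^CN$ nonzero entries. ∎

#### A.1.4 Proof of Theorem 2 (Section 3.3)

**(a) implies (b).** Let the architecture have $P$ parameters. Fix an action and its embeddings. Write $\mathcal F_\theta(f)_x$ for the output at $x$, and $\mathbf 1_y$ for the indicator of token $y$.

The map $\theta\mapsto(\mathcal F_\theta(\mathbf 1_y)_x)_{x,y}$ is definable. The closure of its image contains all equivariant matrices. By (F3), $r\le P$.

Fix an orbital $B$. Choose $\theta$ such that $|\mathcal F_\theta(\mathbf 1_y)_x-B_{xy}|<1/2$ for all $x,y$. Number the tokens, and associate with a row $x$ the following data:

- its number, its embedding $\mathbf p_x$, and $\theta$;
- the numerator vector and the denominator of each attention head at $x$, on the input $f=0$;
- the output $\mathcal F_\theta(\mathbf 1_x)_x$.

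Associate with a column $y$ its number and $\mathbf p_y$. Both assignments are injective, and their dimensions depend only on the architecture.

Let $y\ne x$. Changing the input from $0$ to $\mathbf 1_y$ leaves the query at $x$ unchanged. It replaces exactly one term in each numerator and denominator, and the old and new terms are definable functions of $\theta,\mathbf p_x,\mathbf p_y$. For $y=x$, the output is stored in the row data.

Therefore the condition $\mathcal F_\theta(\mathbf 1_y)_x>1/2$, which is equivalent to $(x,y)\in B$, is a definable relation $\Psi$ between the row and column data. This relation depends only on the architecture. Let $\delta$ be its constant from (F4).

Apply Lemma 1 with $K_0=4/\delta$. By (F4), the resulting rectangle has a subrectangle, containing at least a fraction $\delta$ of each side, on which $B$ has density zero or one. By (2), this density is within $\rho/4$ of $\rho>0$. So it is one, and $\rho\ge4/5$.

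Applying (2) again, $B$ has density at least $3/5$ on the whole rectangle. Lemma 3 now bounds $k$ in terms of the architecture alone.

**(b) implies (c).** Choose a basis of $r$ products $I_aI_b^\top$ from a node system of order $k$. For each product, give token $x$ two lists of length $k$. The first enumerates its nodes in role $a$ and is padded with a new symbol $\bot$. The second enumerates its nodes in role $b$ and is padded with another new symbol $\bot'$.

Concatenating the lists defines a map $\iota:\Omega\to[n]^\ell$, where $[n]$ is identified with $V\cup\{\bot,\bot'\}$ and $\ell=2rk$. Further padding makes $\ell$ the same throughout the family.

The entry $(I_aI_b^\top)_{xy}$ counts the equalities between the first list of $x$ and the second list of $y$. This count defines an $S_n$-equivariant matrix on all of $[n]^\ell$. Every $G$-equivariant matrix therefore has the required form. In particular the identity matrix does, so $\iota$ is injective.

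**(c) implies (a).** An entry of an $S_n$-equivariant matrix depends only on the equality pattern of its two tuples. Call the equality pattern of a single tuple its *type*. The matrix is a linear combination of the matrices
$$\mathbb 1[x\text{ has type }\gamma]\;\mathbb 1[y\text{ has type }\gamma']\prod_{(i,j)\in A}\mathbb 1[x_i=y_j],\qquad A\subseteq[\ell]^2.$$
Their number depends only on $\ell$. Index them by $h$. Each has the form $\mathbb 1[a_h(x)=b_h(y)]$, where $a_h$ and $b_h$ return the relevant lists of coordinates, or $\bot$ and $\bot'$ when the type is wrong.

Represent the possible values of $a_h$ and $b_h$ by distinct points of the unit circle. Let $\mathbf p_x$ contain $a_h(x)$, $b_h(x)$ and the count $c_h(x)=|\{y:b_h(y)=a_h(x)\}|$, for every $h$. These embeddings have bounded dimension and do not depend on the target matrix or the precision.

Give head $h$ the logits $\beta\langle a_h(x),b_h(y)\rangle$ and the values $f_y$, and write its output $o_h(x)$ to a spare coordinate. As $\beta\to\infty$,
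$$c_h(x)\,o_h(x)\longrightarrow\sum_y\mathbb 1[a_h(x)=b_h(y)]\,f_y$$
uniformly on $[0,1]^\Omega$. This includes the case $c_h(x)=0$.

It remains to implement the tokenwise maps at fixed size. The GELU function $\sigma$ satisfies
$$\sigma(t)-\sigma(-t)=t,\qquad \sigma(t)+\sigma(-t)=\sqrt{2/\pi}\,t^2+O(t^4).$$
The first identity lets the first MLP copy its input. By the second, two neurons approximate a square to arbitrary precision on any bounded interval after rescaling, so four neurons approximate a product. The last MLP can therefore approximate any linear combination of the products $c_h(x)o_h(x)$ with a number of neurons depending only on $\ell$. ∎
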